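# Sharp Thresholds for Sparse and Low-Rank Tensor Decomposition by Random Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Rao and Tang separate a low-rank $n\times n\times n$ tensor from sparse errors by applying convex matrix decomposition to four random contractions. They prove that roughly $n^{3/2}$ randomly located errors can be corrected at constant rank. We determine how far this can be improved. Suppose that the tensor has random factors and rank $r\le n^{1-\delta}$ for a fixed $\delta>0$. The error values are chosen by an adversary who sees the tensor and the error locations, but not the contraction vectors. We show that their algorithm, with the best regularization parameter, has a sharp threshold at $\frac12n^2\log(n/r)$ errors. For computationally unbounded decoders that see a fixed number of random contractions, at least two per mode, the sharp threshold is twice as large. We also find both thresholds for sparse contraction vectors.

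## 1 Introduction

Separating a low-rank tensor from a sparse corruption is the tensor analogue of robust principal component analysis [3, 4]. Convex programs on the whole tensor can correct a constant fraction of randomly located errors [6], but they are large or intractable. Shah, Rao and Tang [16] proposed a much cheaper route. They contract the tensor with four random vectors, remove the errors from the four resulting matrices, and obtain the factors by the algorithm of Leurgans, Ross and Abel [11]. For random factors and rank $r=o(\sqrt n)$, their guarantee covers $O(n^{3/2}/\max\{r,\log n\})$ randomly located errors with arbitrary values.

In this paper we find the limit of their algorithm, and the limit of every algorithm that sees the same kind of data. Both limits lie in a regime where almost every entry of every contraction is corrupted.

Existing matrix results already improve on [16]. The deterministic guarantees of [5, 9] apply up to the order $n^2/(r+\log n)$. Results that allow a small constant fraction of corrupted matrix entries [3] stop at the order $n^2$. Beyond this one needs dense error correction, introduced for matrices by Ganesh et al. [7]. The closest result to ours is due to Chen, Jalali, Sanghavi and Caramanis [5, Theorem 2], who show that a fraction $\sqrt{r/n}\,\mathrm{polylog}(n)$ of clean entries suffices for incoherent matrices. This gives the positive half of our first threshold when the error values are independent and symmetric. Both [5] and [7] require independent random signs, and for matrices some such assumption is necessary. Our adversary can make the signs of a contraction strongly dependent, and only the $n$ coordinates of the contraction vector are outside its control.

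Our proofs have three ingredients.

(a) A martingale decomposition shows that the contraction vector can take the place of independent signs. It rests on a symmetrization argument of the kind used for the nuclear norm in [18].

(b) Differentiation in the contraction vector shows that the adversary cannot imitate a low-rank matrix. It reduces the question to counting zero patterns [15], much as sign patterns are counted in [17].

(c) A dimension bound shows how little information survives large errors. It adapts the closure argument of Lew, Nevo, Peled and Raz [12], which goes back to [13] and was applied to tensor completion in [8]. With two modes in place of three, the space that we bound is the one studied in bipartite rigidity [2].

### 1.1 Problem Setup

We observe $\boldsymbol Z=\boldsymbol X+\boldsymbol Y\in\mathbb R^{n\times n\times n}$, where
$$\boldsymbol X=\sum_{i=1}^r\lambda_i\,u_i\otimes v_i\otimes w_i .$$
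The $\lambda_i$ are fixed and nonzero. The factors are independent and uniform on the unit sphere, and form the columns of $U,V,W$. Independently, each position belongs to a set $\Omega$ with probability $\rho$. An *adversary* is a measurable, possibly randomized, rule that sees $(\boldsymbol X,\Omega)$ and chooses $\boldsymbol Y$ with support exactly $\Omega$.

The contraction vectors are drawn afterwards. Each has independent standard Gaussian entries in its first $s$ coordinates and zeros elsewhere. The case $s=n$ is that of [16], apart from an immaterial normalization. The mode-3 contraction with $a$ is the matrix $(Z_a)_{ij}=\sum_k\boldsymbol Z_{ijk}a_k$, and the other modes are treated alike. Put
$$\ell=\log n,\qquad h=\min\{s,n/r\},\qquad q=(1-\rho)^s .$$
The parameters $r,s,\rho$ may depend on $n$. We make the following assumption throughout.

**Assumption 1.1.** $\log h/\log\log n\to\infty$.

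This holds, for example, if $s\ge n^\delta$ and $r\le n^{1-\delta}$. We always have $q\le\exp(-\rho s)$, and $q\sim\exp(-\rho s)$ when $\rho s\le\ell$.

For $e\in[n]^2$, let $y_e=(\boldsymbol Y_{ek})_{k\le s}$, and let $B_e$ be the support of $y_e$. The *clean set* $\Gamma=\{e:B_e=\emptyset\}$ contains each position independently with probability $q$. Almost surely it is the zero set of $S=\operatorname{sign}(Y_a)$. We write $\Omega_k=\{e:k\in B_e\}$.

For a matrix $H$, the spectral and nuclear norms are $\|H\|$ and $\|H\|_*$. The norms $\|H\|_1$ and $\|H\|_\infty$ are entrywise, and $H_\Lambda$ is the restriction of $H$ to $\Lambda$. The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ denote orders in probability.

### 1.2 Incoherence

Let $P$ and $Q$ be the orthogonal projections onto $\operatorname{span}(U)$ and $\operatorname{span}(V)$. The projection onto the tangent space is $\Pi H=PH+HQ-PHQ$, and $\Pi^\perp H=H-\Pi H$. Let $E$ be obtained from $X_a$ by replacing its nonzero singular values with 1.

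Given $a$ and $W$, the law of $X_a$ is invariant under left and right rotations. Hence $E$ is a uniformly random partial isometry of rank $r$, independent of $(a,\Omega)$. Viewing $\Pi$ as an $n^2\times n^2$ matrix, we have w.h.p.
$$\max_e\Pi_{ee}\le \frac{Cr\ell}{n},\qquad \max_{e\ne f}|\Pi_{ef}|\le\frac{C\sqrt r\,\ell}{n},\qquad \|E\|_\infty\le\frac{C\sqrt r\,\ell}{n}.\tag{1}$$
Indeed, a coordinate of a uniform unit vector exceeds $C\sqrt{\ell/n}$ in magnitude with probability at most $n^{-3}$. So $P_{ii},Q_{ii}\le Cr\ell/n$. Row $i$ of $E$, and the off-diagonal part of row $i$ of $P$, are rotationally invariant vectors of length at most $\sqrt{P_{ii}}$. The same reasoning applies to $Q$, and (1) follows.

Let $\gamma=10^{-4}$. Call a subspace of $\mathbb R^n$ *spread* if each of its unit vectors has squared norm at most $1/10$ on every set of at most $\gamma n$ coordinates. The spans of $U$ and $V$ are spread w.h.p. To see this, use a Gaussian $n\times r$ basis, whose least singular value is $(1-o(1))\sqrt n$. A given set of $\lfloor\gamma n\rfloor$ rows has norm at most $\sqrt{\gamma n}+\sqrt r+\sqrt n/10$, except with probability $\exp(-n/200)$. A union bound over these sets proves the claim.

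## 2 Algorithms for Sparse and Low-Rank Tensor Decomposition

The algorithm of [16] is built on the convex program
$$\underset{M}{\text{minimize}}\quad\|M\|_*+\nu\|Z_a-M\|_1 .\tag{2}$$

**Algorithm 1** (Shah, Rao and Tang)

1. Form two random contractions along mode 3, the first being $Z_a$, and two along mode 1.
2. Solve (2) for each of the four matrices.
3. Compute the factors from the solutions by simultaneous diagonalization.
4. Output the tensor with these factors whose contraction with $a$ equals the solution found for $Z_a$. If there is none, fail.

If step 2 returns the four contractions of $\boldsymbol X$, then the output is almost surely $\boldsymbol X$ [16, Lemma 2.2 and proof of Theorem 3.1]. Conversely, step 4 shows that the output can be $\boldsymbol X$ only if $X_a$ minimizes (2).

Our second algorithm takes $r$ as input. We do not claim that it is efficient.

**Algorithm 2.** Run Algorithm 1, but in step 2 choose a matrix that agrees with the contraction in as many entries as possible, among matrices of rank at most $r$ with spread row space.

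To analyze it, we need to know that a competitor which changes few entries has few free parameters. For $I,J\subseteq[n]$ with $|I|=|J|=b$, let $\mathcal F_{I,J}$ consist of the matrices
$$A_1V^T+UA_2^T+A_3A_4^T,$$
where the $A_i$ are $n\times r$, the matrices $A_1,A_3$ vanish outside the rows $I$, and $A_2,A_4$ vanish outside the rows $J$. This is the image of a quadratic map in $4br$ variables. Its members vanish outside a fixed set of at most $2bn$ positions.

**Lemma 2.1.** *Suppose that the spans of $U$ and $V$ are spread. Let $M\ne X_a$ have rank at most $r$ and spread row space. Then there are $I,J$ of equal size $b\ge1$ such that $\Delta=M-X_a$ lies in $\mathcal F_{I,J}$ and has at least $\gamma^2bn$ nonzero entries.*

*Proof.* If $\Delta$ has at least $\gamma^2n^2$ nonzero entries, take $I=J=[n]$. Otherwise let $I$ and $J$ index the rows and columns with more than $\gamma n$ nonzero entries. Both sets have size at most $\gamma n$. Delete these rows and columns to obtain $\Delta'=M'-X'$.

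Let $P'$ project onto the column space of $X'$, and $Q'$ onto the row space of $M'$. Unit vectors in these spaces have squared norm at most $1/9$ on any set of at most $\gamma n$ coordinates. The rows and columns of $\Delta'$ are supported on such sets, so $\|P'\Delta'\|_F$ and $\|\Delta'Q'\|_F$ are at most $\|\Delta'\|_F/3$. Since
$$\Delta'=P'\Delta'+(\mathrm{Id}-P')\Delta'Q',$$
we get $\Delta'=0$. In particular $b=\max\{|I|,|J|\}\ge1$.

The matrices $U$ and $V$ still have rank $r$ after the deletion. Write $X_a=UDV^T$. Full-rank factorizations of $M'=X'$ are unique up to a change of basis, so $M=(U+A)D(V+A')^T$ with $A,A'$ supported on the rows $I,J$ respectively. Expand this product and enlarge the smaller of $I,J$ to size $b$. Finally, $\Delta$ has at least $\gamma bn$ nonzero entries. □

## 3 Main Results

We first state the two thresholds, and then the lemmas on which they rest. The proofs are in the supplementary material. Fix $\epsilon>0$.

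**Theorem 3.1.** *In the model of Section 1.1, under Assumption 1.1:*

*(a) If $\rho s\le(\frac12-\epsilon)\log h$, then for every adversary, Algorithm 1 with $\nu=1/(\sqrt n\log^4n)$ recovers $\boldsymbol X$ w.h.p.*

*(b) If $\rho s\ge(\frac12+\epsilon)\log h$, then there is an adversary against which, w.h.p., Algorithm 1 fails for all $\nu>0$ simultaneously.*

*(c) If in (b) we also have $s=n$ and $r\ge\log^3n$, then this failure occurs for every adversary.*

**Theorem 3.2.** *In the same model, under Assumption 1.1:*

*(a) If $\rho s\le(1-\epsilon)\log(n/r)$, then for every adversary, Algorithm 2 recovers $\boldsymbol X$ w.h.p.*

*(b) Fix $m$. If $\rho s\ge(1+\epsilon)\log(n/r)$, then there is an adversary against which every decoder that sees $m$ random contractions along each mode, together with their vectors, recovers $\boldsymbol X$ with probability $o(1)$. This holds even if the decoder is also given $\Omega$, $V$, $W$ and the $\lambda_i$.*

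For Theorem 3.1 we use the norm
$$N(H)=h^{-1/2}\|H\|_1+\sqrt n\,\|\Pi^\perp H\|_*$$
and its dual norm $N^*$.

**Lemma 3.3.** *Fix $U,V$ satisfying the first two bounds in (1). Let $\Lambda\subseteq[n]^2$ contain each position independently with probability $p$. With probability at least $1-n^{-3}$, every matrix $H$ satisfies*
$$\big|\,\|H_\Lambda\|_1-p\|H\|_1\big|\le C\ell^2\sqrt{p+1/n}\;N(H).$$

**Lemma 3.4.** *If $\rho s\le\ell$, then for every adversary, $N^*(S)\le C\ell^3$ w.h.p.*

The next lemma says that a family with few parameters cannot match many nonzero entries of $Y_a$, whatever values the adversary chooses.

**Lemma 3.5.** *Let $\rho\le1/2$ and $\mathcal E\subseteq[n]^2$. Fix polynomials $(f_e)_{e\in\mathcal E}$ of degree at most two in $k$ variables, where $1\le k\le4n^2$. With probability at least $1-\exp(-k\ell^2)$, the set $\Omega$ has the following property. If $\max_e|B_e|\le6\ell$, then for every $\boldsymbol Y$ with support $\Omega$ and almost every $a$,*
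$$\max_{\omega\in\mathbb R^k}\#\{e\in\mathcal E\setminus\Gamma: f_e(\omega)=\langle y_e,a\rangle\}\le C(\rho q|\mathcal E|+k\ell^2).$$

For the lower bound, draw $m$ contraction vectors per mode. A *generator* is a tensor that equals one of these vectors on a single fiber of the corresponding mode, and vanishes elsewhere. Let $\mathcal C$ be the span of the generators. For $\Lambda\subseteq[n]^3$, let $\mathcal C(\Lambda)$ consist of the tensors in $\mathcal C$ that vanish on $\Lambda$.

**Lemma 3.6.** *Fix $m$ and $\kappa\in(0,1)$. If $\rho s\to\infty$, then*
$$\dim\mathcal C(\Omega)=O_P\big(n^2\exp(-(1-\kappa)\rho s)\big).$$

Setting $s=n$ in the two theorems gives the answer for the model of [16].

**Corollary 3.7.** *Let $s=n$ and $r\le n^{1-\delta}$ for a fixed $\delta>0$. Against the worst adversary, the sharp threshold for the expected number of errors $\rho n^3$ is $\frac12n^2\log(n/r)$ for Algorithm 1 with the best $\nu$. For the best decoder that sees a fixed number $m\ge2$ of random contractions per mode, it is $n^2\log(n/r)$.*

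**Remarks** 1) The proof of Theorem 3.1 gives success when $q\ge\ell^6/\sqrt h$ and failure when $q\sqrt h\to0$. Thus the transition in $\rho s$ has width $O(\log\log n)$.

2) For independent symmetric error values, [5, Theorem 2] gives success up to $\rho s=(\frac12-\epsilon)\log(n/r)$ whatever $s$ is. Theorem 3.1 shows that $s=n/r$ random coordinates achieve the same against adversarial values, and that $(n/r)^{1-\delta}$ coordinates do not.

3) Our lower bounds concern random contractions, not algorithms that read the whole tensor. They do show that dense contraction vectors are costly. With $s=n^\delta$, Algorithm 1 corrects order $n^{3-\delta}\log h$ errors by solving matrix programs of the same size.

## 4 Extensions

1) **Efficient decoding at fixed rank:** For fixed $r$, the threshold of Theorem 3.2 can be reached with $r+1$ contractions per mode, polynomially many exact arithmetic operations, and four nuclear norm programs.

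Assume $\rho s\le(1-\epsilon)\log(n/r)$. Let $z_e\in\mathbb R^{r+1}$ collect the entries of the mode-3 contractions at position $e$. Among the hyperplanes spanned by $r$ of the $z_e$, choose one that contains the most. We claim that w.h.p. the set $\Lambda$ of positions it contains is $\Gamma$.

The clean $z_e$ lie in one hyperplane, which is almost surely spanned by any $r$ of them from one row. Hence $|\Lambda|\ge|\Gamma|$ w.h.p. The contraction vectors are independent of $\boldsymbol Z$, so almost surely the fibers of $\boldsymbol Z$ indexed by $\Lambda$, restricted to $[s]$, span at most $r$ dimensions. The vectors $y_e$, $e\in\Lambda$, then span at most $2r$ dimensions. Since $\max|B_e|\le6\ell$ w.h.p., their supports lie in a common set of size at most $12r\ell$.

For each of the $\exp(O(\ell^2))$ such sets, $B_e$ is a nonempty subset of it with probability $o(q)$. Chernoff's inequality gives $|\Lambda\setminus\Gamma|=o(qn^2)$. So $\Lambda$ contains $r$ clean positions of one row, and hence all of $\Gamma$. Each $y_e$ with $e\in\Lambda$ now lies in $\operatorname{span}(W)$ restricted to $[s]$. Nonzero vectors there have fewer than $r$ zeros, so $y_e=0$. This proves the claim.

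Finally, nuclear norm minimization w.h.p. completes a matrix satisfying (1) from a random sample of density at least $Cr\ell^4/n$ [14]. Apply this to two contractions, repeat along mode 1, and finish as in Algorithm 1.

2) **Higher order tensors:** Fix an order $K\ge3$, take $s=n$, and contract $K-2$ modes with independent Gaussian vectors. Against the worst adversary, the threshold for program (2) to recover the contraction is still $\frac12n^2\log(n/r)$ errors, although the tensor has $n^K$ entries.

Here $q=(1-\rho)^{n^{K-2}}$. The martingale in Lemma 3.4 has $(K-2)n$ steps, each supported on a Bernoulli set of density at most $\rho n^{K-3}\le\ell/n$. The matrix $S$ is odd in the first contraction vector, so the proof of success is unchanged. For failure, take all error values equal to 1. Then $S$ is independent of $E$, and (4) and (5) below force $\sqrt{nr}=O_P(1+qn)$.

3) **Open questions:** We do not know whether the factor of two in Corollary 3.7 can be gained efficiently at growing rank. We also leave open the threshold for a growing number of contractions.

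# Supplementary Material

## A Standard Tools

**Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. Let $\Lambda$ be a Bernoulli set of density $p$. Let $\Xi$ have independent uniform signs on $\Lambda$ and zeros elsewhere. For a bounded set $\mathcal H$ of matrices and $t\ge1$,
$$\Big\|\sup_{H\in\mathcal H}\big|\|H_\Lambda\|_1-p\|H\|_1\big|\Big\|_{L^t}\le4\Big\|\sup_{H\in\mathcal H}|\langle\Xi,H\rangle|\Big\|_{L^t}.\tag{3}$$

**Matrix concentration** [19]. Let $R_1,\dots,R_k$ be $n\times n$ martingale differences of norm at most $b$. Then $\|\sum R_i\|\ge x$ with probability at most $2n\exp(-x^2/8kb^2)$ (Azuma). If they are independent, the probability is at most $2n\exp(-x^2/(2v+2bx/3))$, where $v=\max\{\|\sum\mathbb ER_iR_i^T\|,\|\sum\mathbb ER_i^TR_i\|\}$ (Bernstein).

**Zero patterns** [15]. A list of $t$ real polynomials of degree at most $d$ in $k$ variables has at most $(td+1)^k$ zero patterns.

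**Semialgebraic choice** [1, Chapters 6 and 7]. Suppose that a polynomial system in $(a,\omega)$ is solvable in $\omega$ for a set of $a$ of positive measure. Then it has a $C^1$ solution $\omega(a)$ on some nonempty open set.

We also use Chernoff's inequality in the following form. A sum of independent indicators is at least $x$ with probability at most $2^{-x}$, whenever $x$ is at least six times its mean.

## B Proofs

### Proof of Lemma 3.3

By duality,
$$N^*(G)=\min\big\{\max(\sqrt h\,\|A\|_\infty,\ \|R\|/\sqrt n):\ G=A+\Pi^\perp R\big\}.$$
Take $t=3\ell$. By (3) and Markov's inequality, it suffices to bound the $L^t$ norm of $N^*(\Xi)$ by $C\ell^2\sqrt{p+1/n}$.

Set $R_e=\Xi_e/(1-\Pi_{ee})$, so that $|R_e|\le2$, and set $A=\Xi-\Pi^\perp R$. This choice removes the diagonal of $\Pi$:
$$A_e=\sum_{f\ne e}\Pi_{ef}R_f .$$
The summands are independent, centered, and bounded by $C\sqrt r\,\ell/n$. Their total variance is at most $4p\Pi_{ee}$. Integrating the scalar and matrix Bernstein inequalities gives
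$$\big\|\,\|A\|_\infty\big\|_{L^t}\le C\Big(\ell\sqrt{\frac{pr}{n}}+\frac{\ell^2\sqrt r}{n}\Big),\qquad \big\|\,\|R\|\,\big\|_{L^t}\le C\big(\sqrt{pn\ell}+\ell\big).$$
Since $h\le n/r$, the required bound follows. □

### Proof of Lemma 3.4

W.h.p. the conclusion of Lemma 3.3 holds for all of $\Omega_1,\dots,\Omega_s$. Fix such $\boldsymbol X$ and $\Omega$, and fix any $\boldsymbol Y$ with support $\Omega$. Only $a$ remains random.

Since $S$ is odd in $a$, it has mean zero. Thus $S=\sum_{k\le s}D_k$, where
$$D_k=\mathbb E[S\mid a_1,\dots,a_k]-\mathbb E[S\mid a_1,\dots,a_{k-1}].$$
If $e\notin\Omega_k$, then $S_e$ does not depend on $a_k$. So $D_k$ is supported on $\Omega_k$, and its entries are bounded by 2. Using $\rho\le\ell/s$ and $h\le s\le n$, we get
$$N^*(D_k)\le2\sup_{N(H)\le1}\|H_{\Omega_k}\|_1\le2\rho\sqrt h+C\ell^2\sqrt{\rho+1/n}\le\frac{C\ell^{5/2}}{\sqrt s}=:b .$$

Write $D_k=A_k+\Pi^\perp R_k$ with $\|A_k\|_\infty\le b/\sqrt h$ and $\|R_k\|\le b\sqrt n$. Choosing the pair of least Euclidean norm makes it a measurable function of $D_k$. Subtract from $A_k$ and $R_k$ their conditional means given $a_1,\dots,a_{k-1}$. This preserves the identity, at most doubles the bounds, and makes both sequences martingale differences.

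Apply the scalar Azuma inequality to each entry of $\sum A_k$, and the matrix version to $\sum R_k$. This gives $N^*(S)\le Cb\sqrt{s\ell}\le C\ell^3$ w.h.p. □

### Proof of Theorem 3.1

Write $\theta=1/\nu$, and let $g$ be the objective in (2).

**(a)** The hypothesis and Assumption 1.1 give $q\ge\ell^6/\sqrt h$ for large $n$. The subgradient inequalities for the two norms show that, for all $H$,
$$\theta\big(g(X_a+H)-g(X_a)\big)\ge\theta\langle E,H\rangle+\theta\|\Pi^\perp H\|_*-\langle S,H\rangle+\|H_\Gamma\|_1 .$$
Take $\theta=\sqrt n\,\ell^4$. Apply (1) to the first term, Lemma 3.4 to the third, and Lemma 3.3 to the fourth. W.h.p. the right side is at least
$$\big(q-C\ell^5h^{-1/2}\big)\|H\|_1+\sqrt n\,(\ell^4-C\ell^3)\|\Pi^\perp H\|_*$$
for all $H$. This is positive when $H\ne0$, so $X_a$ is the unique minimizer. The other three contractions are handled in the same way.

**(b)** Now $q\sqrt h\to0$. Suppose that $X_a$ minimizes (2) for some $\nu$. Then there is a matrix $F$ supported on $\Gamma$, with $\|F\|_\infty\le1$, such that
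$$\Pi(S+F)=\theta E,\qquad\|S+F\|\le\theta .$$
Since $|\Gamma|=O_P(qn^2)$, we have $\|S+F\|_F\ge n/2$ w.h.p., and then
$$\theta\ge\sqrt n/2.\tag{4}$$
Next take the inner product with $E$. The matrix $E$ is independent of $\Gamma$, and $\|E\|_1\le n\sqrt r$. Therefore
$$\theta r\le|\langle S,E\rangle|+\|E_\Gamma\|_1=|\langle S,E\rangle|+O_P(qn\sqrt r).\tag{5}$$
These bounds hold for every adversary, and their error terms do not depend on $\nu$.

Consider the following adversary. For each $e\notin\Gamma$, it picks $k(e)\in B_e$ independently and uniformly, and puts the value 1 at $(e,k(e))$. It puts $n^{-4}$ on the rest of $\Omega$. W.h.p. $S_e=\operatorname{sign}a_{k(e)}$ for all $e\notin\Gamma$, so we may compute with this sign matrix.

This matrix is independent of $E$, whose entries are uncorrelated with variance $r/n^2$. Hence $\langle S,E\rangle=O_P(\sqrt r)$, and (5) gives $\theta\sqrt r\le O_P(1+qn)$.

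Given $a$, the entries of $S$ are independent with mean $(1-q)\beta$, where $\beta=s^{-1}\sum_{k\le s}\operatorname{sign}a_k$. Testing against the all-ones vector gives
$$\theta\ge\frac1n\Big|\sum_e(S+F)_e\Big|\ge(1-q)n|\beta|-O_P(1+qn).$$
Together with (4), these bounds show that success requires
$$\sqrt{nr}+n|\beta|\le O_P(1+qn)=o_P(n/\sqrt h).$$
But $n/\sqrt h=\max\{\sqrt{nr},n/\sqrt s\}$, and $\sqrt s\,\beta$ converges in law to a standard Gaussian. So this event has probability $o(1)$.

**(c)** Suppose first that $\rho n\ge3\ell$. Then $\Gamma$ is empty w.h.p., so success requires $\Pi S=\theta E$, and hence $Sv_1\in\operatorname{span}(U)$. For each of the finitely many nonzero sign matrices, this has probability zero.

Now let $\rho n<3\ell$. Define
$$\eta_k=\sup\{\|H_{\Omega_k}\|_1:\ H=PHQ,\ \|H\|_F\le1\}.$$
Since $\mathbb E\|P\Xi Q\|_F^2=\rho r^2$, inequality (3) gives $\|\eta_k\|_{L^2}\le\rho n+4r\sqrt\rho$. The martingale differences in the proof of Lemma 3.4 satisfy $\|PD_kQ\|_F\le2\eta_k$. By orthogonality of martingale differences,
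$$\mathbb E\|PSQ\|_F^2\le4\sum_k\mathbb E\eta_k^2\le C(n\ell^2+r^2\ell)=o(nr).$$
Thus $|\langle S,E\rangle|\le\sqrt r\,\|PSQ\|_F=o_P(r\sqrt n)$. Since $q=o(\sqrt{r/n})$, inequality (5) gives $\theta\le o_P(\sqrt n)$, which contradicts (4) w.h.p. □

### Proof of Lemma 3.5

We define a small collection of guesses for the supports $B_e$, without looking at $\Omega$. Choose $1\le t\le k$, positions $e_1,\dots,e_t\in\mathcal E$, a point $\omega\in\mathbb R^k$, and a matrix $\hat Y\in\mathbb R^{s\times t}$ with at most $6\ell$ nonzero entries per column. Let $G$ have columns $\nabla f_{e_i}(\omega)$. The associated *guess* is the array
$$\hat B_e=\operatorname{supp}\big(\hat Y\operatorname{adj}(G^TG)\,G^T\nabla f_e(\omega)\big),\qquad e\in\mathcal E,$$
where adj denotes the adjugate.

There are $\exp(O(k\ell^2))$ choices of $t$, the positions, and the support of $\hat Y$. For each choice, the guess is determined by the zero pattern of at most $n^3$ polynomials. They have degree at most $2k+1$ in at most $k+6k\ell$ variables. So there are $\exp(O(k\ell^2))$ guesses in all.

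For a fixed guess, the events $\{B_e=\hat B_e\ne\emptyset\}$ are independent. Each has probability at most $q\rho/(1-\rho)\le2\rho q$. By Chernoff's inequality and a union bound, with probability at least $1-\exp(-k\ell^2)$, no guess is correct on more than $C(\rho q|\mathcal E|+k\ell^2)$ positions outside $\Gamma$.

Now assume $\max|B_e|\le6\ell$ and fix $\boldsymbol Y$. Let $\Lambda\subseteq\mathcal E\setminus\Gamma$ be nonempty, and suppose that the system
$$f_e(\omega)=\langle y_e,a\rangle,\qquad e\in\Lambda,$$
is solvable for a set of $a\in\mathbb R^s$ of positive measure. Take a $C^1$ solution $\omega(a)$ and differentiate at one point. This gives a point $\omega$ and a matrix $\Psi$ such that
$$y_e=\Psi\,\nabla f_e(\omega)\qquad\text{for all }e\in\Lambda.$$

Choose $e_1,\dots,e_t\in\Lambda$ whose gradients form a basis for the span of these gradients. Take $\hat Y=\Psi G=[y_{e_1},\dots,y_{e_t}]$. For $e\in\Lambda$,
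$$\hat Y\operatorname{adj}(G^TG)\,G^T\nabla f_e(\omega)=\det(G^TG)\,y_e ,$$
and the determinant is nonzero. So some guess is correct on all of $\Lambda$, which bounds $|\Lambda|$. Each of the finitely many larger sets $\Lambda$ can therefore be matched only for a null set of $a$. □

### Proof of Theorem 3.2(a)

The hypothesis gives $\rho\to0$, and $qn\ge r\ell^3$ for large $n$. Also $\max|B_e|\le6\ell$ w.h.p. Condition on $\boldsymbol X$, with the spans of $U$ and $V$ spread. Then $X_a$ is a candidate in Algorithm 2, and it agrees with $Z_a$ exactly on $\Gamma$.

Let $X_a+\Delta$ be another candidate, and take $I,J,b$ from Lemma 2.1. It loses an agreement at each point of $\Gamma\cap\operatorname{supp}\Delta$. It gains one at each $e\notin\Gamma$ with $\Delta_e=(Y_a)_e$.

The members of $\mathcal F_{I,J}$ have at most $(2n^2+1)^{4br}$ different supports. A fixed support of size at least $\gamma^2bn$ contains at least $\gamma^2qbn/2$ clean positions, except with probability $\exp(-\gamma^2qbn/8)$. There are at most $n^{2b}$ pairs $I,J$ of size $b$. A union bound over $b$, the pairs and the supports shows that w.h.p. every competitor loses at least $\gamma^2qbn/2$ agreements.

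Apply Lemma 3.5 to each $\mathcal F_{I,J}$, with $k=4br$ and $|\mathcal E|\le2bn$. The failure probabilities sum to at most $\sum_{b\ge1}n^{2b}\exp(-4br\ell^2)=o(1)$. So w.h.p. every competitor gains at most
$$C(\rho qbn+br\ell^2)=o(qbn)$$
agreements. Hence $X_a$ is the unique maximizer. The same holds for the other three contractions. □

### Proof of Lemma 3.6

Condition on the contraction vectors. In each mode they form the rows of an $m\times n$ matrix, and almost surely any $m$ of its first $s$ columns are independent.

A *flat* is a product of three sets, each equal to $[s]$ or to a singleton in $[n]$. Its dimension is the number of factors equal to $[s]$. There is one cube, and there are $3n$ planes and $3n^2$ lines. For a flat $\Phi$, let $\mathcal C_\Phi$ be the span of the generators supported in $\Phi$. Then $\dim\mathcal C_\Phi\le3m|\Phi|/s$, and $\mathcal C_\Phi=0$ when $\Phi$ is a point.

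Let $\Sigma(\Lambda)$ be the union of the supports of the tensors in $\mathcal C(\Lambda)$. It shrinks as $\Lambda$ grows. Put $c=2(m+1)^3$.

*Step 1: passing to smaller flats.* Let $t\le2$, and suppose that $\Sigma(\Lambda)$ has density at most $\alpha$ in every flat of dimension $t+1$. The same then holds in all larger flats. We claim that every $t$-dimensional flat $\Phi$ has a subset $\Phi^\circ$, of density at least $1-c\alpha$, on which each $\boldsymbol T\in\mathcal C(\Lambda)$ agrees with a member of $\mathcal C_\Phi$.

For each singleton factor $\{i\}$ of $\Phi$, independently choose $m$ distinct random indices from $[s]\setminus\{i\}$. There is a vector that equals 1 at $i$, is otherwise supported on these indices, and is orthogonal to the contraction vectors of that mode. Contract $\boldsymbol T$ with these vectors, and restrict the remaining indices to $[s]$. This kills the generators along the contracted modes. So the result, viewed as a function on $\Phi$, lies in $\mathcal C_\Phi$.

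Its value at $x\in\Phi$ is $\boldsymbol T_x$ plus a combination of fewer than $(m+1)^3$ entries $\boldsymbol T_{x'}$. Each $x'$ arises from $x$ by replacing at least one fixed coordinate with a chosen index. For uniform $x$, each $x'$ is uniform on a set that covers at least half of a flat of dimension greater than $t$. So it lies in $\Sigma(\Lambda)$ with probability at most $2\alpha$. For some choice of the indices, all but a fraction $c\alpha$ of the points $x$ therefore have no $x'$ in $\Sigma(\Lambda)$. These points form $\Phi^\circ$.

*Step 2: sampling a large flat.* Fix a small $\delta>0$, and let $\dim\Phi\ge2$. Consider a space of functions on a subset of $\Phi$, of dimension at most $k=3m|\Phi|/s$. Sample this subset with density $\delta\rho$.

The functions that vanish on the sample are exactly those that vanish on some set of at most $k$ sample points. That set determines the union of their supports, and this union contains no sample point. So the probability that the union has more than $\delta|\Phi|$ points is at most
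$$\sum_{j\le k}\frac{(\delta\rho|\Phi|)^j}{j!}\exp(-\delta^2\rho|\Phi|)\le\Big[\Big(\frac{\mathrm e\,\delta\rho s}{3m}\Big)^{3m}\exp(-\delta^2\rho s)\Big]^{|\Phi|/s}\le\exp(-s)$$
for large $n$, since $\rho s\to\infty$.

*Step 3: three rounds.* We may couple $\Omega$ so that it contains independent Bernoulli sets $\Lambda_1,\Lambda_2,\Lambda_3$ of densities $\delta\rho$, $\delta\rho$ and $(1-2\delta)\rho$.

The restriction of $\mathcal C$ to the cube has dimension at most $3ms^2$. By Step 2, w.h.p. $\Sigma(\Lambda_1)$ has density at most $\delta$ in the cube. Apply Step 1 to each plane, and then Step 2 with the sample $\Lambda_2$. Since $3n\exp(-s)\to0$, w.h.p. $\Sigma(\Lambda_1\cup\Lambda_2)$ has density at most $(c+1)\delta$ in every plane.

Put $\delta'=c(c+1)\delta$, and take $\delta$ so small that $c\delta'<1$. By Step 1, every line $\Phi$ has a subset $\Phi^\circ$ of density at least $1-\delta'$ on which each tensor in $\mathcal C(\Lambda_1\cup\Lambda_2)$ is a combination of $m$ contraction vectors. Such a combination vanishes as soon as it has $m$ zeros in $[s]$. Call $\Phi$ *bad* if $|\Lambda_3\cap\Phi^\circ|<m$.

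For each bad line, add $m$ points of $\Phi^\circ$ to $\Omega$, and call the enlarged set $\Omega^+$. Then $\Sigma(\Omega^+)$ has density at most $\delta'$ in every line. Step 1 with $t=0$ gives $\mathcal C(\Omega^+)=0$. Each added point imposes one linear condition, so
$$\dim\mathcal C(\Omega)\le m\cdot\#\{\text{bad lines}\}.$$

Given $\Lambda_1$ and $\Lambda_2$, the count $|\Lambda_3\cap\Phi^\circ|$ is binomial with mean $\mu\ge(1-\delta')(1-2\delta)\rho s$. So a line is bad with probability at most $(\mathrm e\mu/m)^m\exp(-\mu)$. For $\delta$ small and $n$ large, this is at most $\exp(-(1-\kappa)\rho s)$. Markov's inequality completes the proof. □

### Proof of Theorem 3.2(b)

Choose $\kappa$ with $(1+\epsilon)(1-\kappa)>1$. Lemma 3.6 gives $\dim\mathcal C(\Omega)=o_P(nr)$, so w.h.p.
$$\dim\mathcal C(\Omega)<r(n-1).\tag{6}$$

Given their vectors, the contractions carry the same information as the orthogonal projection $P_{\mathcal C}\boldsymbol Z$. The adversary takes $\boldsymbol Y=\tau\boldsymbol G$, where $\boldsymbol G$ has independent standard Gaussian entries on $\Omega$. Then $P_{\mathcal C}\boldsymbol G$ is a nondegenerate Gaussian on the orthogonal complement of $\mathcal C(\Omega)$ in $\mathcal C$.

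Condition on $\boldsymbol X$, $\Omega$ and the contraction vectors. The total variation distance between
$$P_{\mathcal C}\boldsymbol X+\tau P_{\mathcal C}\boldsymbol G\qquad\text{and}\qquad P_{\mathcal C(\Omega)}\boldsymbol X+\tau P_{\mathcal C}\boldsymbol G$$
tends to zero as $\tau\to\infty$. By dominated convergence, we can fix $\tau=\tau(n)$ so that its average is at most $1/n$. We may therefore give the decoder the second observation in place of the first.

Now condition on everything except $U$, including $\boldsymbol G$ and any randomness of the decoder, and assume (6). The output is a function of $\varphi(U)=P_{\mathcal C(\Omega)}\boldsymbol X$. Since $U\mapsto\boldsymbol X$ is injective, $\varphi$ is injective on the set of $U$ for which the decoder is correct.

The map $\varphi$ is real analytic on the connected manifold $(\mathbb S^{n-1})^r$, which has dimension $r(n-1)$. Outside a closed null set its differential has constant rank, and by (6) this rank is less than $r(n-1)$. There the constant rank theorem makes $\varphi$ locally a coordinate projection with fibers of positive dimension. By Fubini's theorem, a measurable set that meets each fiber at most once is null. So the decoder succeeds with conditional probability zero, and its overall success probability is $o(1)$. □
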